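# Side information built online for the log-determinant regularizer and its application to learning trees from quartets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online matrix completion in which the learner builds its own side information from past queries. We combine a deterministic construction of this kind with a log-determinant regularizer. The result is a polynomial-time algorithm that predicts the quartets of an unknown unrooted binary tree on $n$ leaves, in adversarial order, with $n^{1+o(1)}$ mistakes plus $n^{o(1)}$ per corrupted label. This almost matches the lower bound $\Omega(n\log n)$, whereas the standard linearisation gives $O(n^2\log n)$. The algorithm is improper: it predicts labels without finding a consistent tree, which is NP-hard. The same upper bound holds for the exclusive-or of two unknown rankings, and hence for betweenness. Adaptivity is essential to this approach, since no side information fixed in advance gives a margin bound of order below $n^{3/2}$.

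## 1 Introduction

Online matrix completion (OMC) is a main application of online semi-definite programming (OSDP). On each round an adversary names a row and a column, the learner predicts the sign of that entry, and the label is revealed. Side information attaches a feature vector to every row and column. Liu, Moridomi, Hatano and Takimoto [12] show that a generalised log-determinant regularizer makes

$$
O\big(\mathcal D/\gamma^2\big) \tag{1}
$$

mistakes if the target has a factorisation with margin $\gamma$ and quasi-dimension $\mathcal D$. The bound adds the complexities of the two factors, where a product kernel would multiply them. It does, however, require good side information to be supplied.

In this paper we let the learner construct the side information, and we apply this to a basic problem in phylogenetics. An unrooted binary tree splits any four of its leaves into two pairs with disjoint connecting paths. This pairing, written $ab|cd$, is a *quartet*. There are $2^{O(n\log n)}$ trees, so the Halving algorithm predicts quartets with $O(n\log n)$ mistakes in exponential time. But even finding a tree consistent with given quartets is NP-hard [19]. The best polynomial-time mistake bound that we know is $O(n^2\log n)$, obtained by learning all pairwise distances as unrelated unknowns.

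Quartet prediction is an OMC problem whose rows and columns are pairs of leaves. Its difficulty is that two objects which are close in a hidden order have a tiny margin in a global coordinate. They have a large margin in a logarithmic coordinate centred at a nearby object, which we call a *hub*. The learner cannot tell which objects are nearby. We show that walks along past queries nevertheless supply nearby hubs for most new queries, and that distant hubs do no harm.

Write $\Lambda=\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$. Our contributions are the following.

1. We construct side information online that has quasi-dimension $O(n)$ and margin $1/\Lambda$ on most queries of each phase, simultaneously for all trees and all products of two rankings. For any fixed side information, $\mathcal D/\gamma^2=\Omega(n^{3/2})$ on some tree.
2. We obtain a deterministic, improper, polynomial-time algorithm for adversarial quartets with at most $\Lambda(n+K)$ mistakes, where $K$ labels are corrupted. In particular, noiseless quartets can be learned to expected error $\epsilon$ from $n^{1+o(1)}/\epsilon$ examples under every distribution. The same bounds hold for betweenness.
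3. We handle random label noise of a known constant rate below $2/3$. For fixed $\epsilon>0$ and $m$ adversarial queries, the expected number of disagreements with the true tree is at most $\epsilon m+n^{1+o(1)}$.

Section 3 defines the problems and Section 4 gives the OSDP algorithm. Section 5 constructs the side information and contains the main lemma. Section 6 treats quartets. The lower bounds are in the Appendix.

## 2 Related work

**OSDP and matrix completion.** Hazan et al. [10] reduce matrix prediction to OSDP. Log-determinant regularizers are analysed in [4,15] and, with side information, in [12]. Gentile et al. [8] use graph side information for similarity prediction. Herbster et al. [11] introduce the quasi-dimension and allow features to be revealed sequentially. Our Theorem 1 is a variant of these results with low-rank updates in the style of Davis et al. [6]. The new ingredient is the construction of the features.

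**Learning trees.** Emamjomeh-Zadeh and Kempe [7] learn hierarchies from queries chosen by the learner. Avdiukhin et al. [3] give nearly tight sample and mistake bounds for learning trees from labelled tuples. For uniformly sampled quartets, Snir and Yuster [18] give an approximation algorithm, and Arvanitakis et al. [2] approximately reconstruct the tree from $O(n)$ noisy samples. Unlike ours, these two algorithms output a tree, but they rely on uniform sampling. For arbitrary queries, the four-point condition makes quartets linear inequalities in $\binom n2$ integer distances. Cutting-plane learning [13] then gives the $O(n^2\log n)$ bound above.

**Hubs and walks.** Common hubs come from distance labelling [5], where the metric is known. Our main lemma is inspired by the argument of Arora, Barak and Steurer [1] that a random walk cannot spread quickly for many steps. We use time-increasing walks, as in [9], together with a guessing bound on entropy in the spirit of [14]. Section 6 uses heavy paths [17].

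## 3 Preliminaries

Let $n\ge4$ and $L=\lceil\log_2 2n\rceil$. We write $I$ for the identity matrix, $\bullet$ for the Frobenius inner product and $H$ for entropy in nats. An *ordered pair* always consists of two distinct elements of $[n]$.

### 3.1 OSDP with side information revealed online

On round $t$ the learner receives $x_t\in\mathbb R^N\oplus0$ and $x'_t\in0\oplus\mathbb R^N$, both of norm at most 1. It predicts $\hat u_t\in\mathbb R$, receives $c_t\in[-1,1]$ and gains $c_t\hat u_t$.

A *comparator* is a pair of linear maps $P,Q$ from the two summands to a common Euclidean space, such that $\|Px_t\|,\|Qx'_t\|\le1$ for all $t$. It predicts $\langle Px_t,Qx'_t\rangle$, and its *quasi-dimension* is

$$
\mathcal D=\|P\|_F^2+\|Q\|_F^2 .
$$

In [12] the features are the columns of a fixed matrix $\Gamma^{-1}$, and $\mathcal D$ is the $\Gamma$-trace norm.

### 3.2 OMC on ordered pairs

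The target $U$ has entries in $\{-1,0,1\}$, and its rows and columns are indexed by ordered pairs. On round $t$ the learner receives $(e_t,f_t)$, predicts $\hat y_t\in\{-1,1\}$ and sees $y_t\in\{-1,0,1\}$. Put $U_t=U_{e_t,f_t}$. The round is a *mistake* if $y_t=-\hat y_t$, and it is *corrupted* if $y_t\ne U_t$.

Our algorithm has one integer parameter $S\ge4$, from which we define

$$
R=\Big\lceil\sqrt{\tfrac{\ln n}{\ln (SL)}}\Big\rceil,\qquad B=6SL^2R,\qquad q=\lceil 9n^{1/R}\rceil,\qquad \rho=\frac1{4(R+1)B^Rq},
$$

$$
\gamma=\Big(\frac{\rho}{192L^2R}\Big)^2,\qquad \Delta=\Big(\frac{16S}{\gamma}\Big)^2,\qquad T=n\Delta .
$$

Then $\Delta$ is an integer multiple of $Bq$. Since $R\le L$,

$$
1/\gamma\le\Delta\le\exp\Big(O\big(\sqrt{\ln n\,\ln (SL)}+\ln (SL)\big)\Big). \tag{2}
$$

## 4 Algorithm for OSDP with online side information and regret bound

The algorithm keeps a matrix $Z$, initially $I$, and has a step size $\eta$. On round $t$ it does the following.

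1. For $x=x_t$ and then for $x=x'_t$: if $x^\top Z^{-1}x>4$, add $\frac14xx^\top$ to $Z$.
2. Predict $\hat u_t=x_t^\top Z^{-1}x'_t$.
3. Subtract $\eta c_t(x_tx_t'^\top+x'_tx_t^\top)$ from $Z$.

The prediction equals $x_t^\top Wx'_t$, where $W=Z^{-1}-I$ minimises $-\ln\det(W+I)+Z\bullet W$. Thus the regularizer is that of [12], with the trace and diagonal constraints replaced by penalties.

**Theorem 1.** *If $0<\eta\le1/16$, then $Z$ stays positive definite, and every comparator satisfies*

$$
\sum_{t=1}^Tc_t\big(\langle Px_t,Qx'_t\rangle-\hat u_t\big)\le\frac{\mathcal D}{2\eta}+32\eta T .
$$

*Proof.* Let $W^*=[P\ Q]^\top[P\ Q]$ and

$$
\Psi(Z)=Z\bullet W^*+\operatorname{Tr}Z-\ln\det Z-2N .
$$

Then $\Psi(I)=\mathcal D$, and $\Psi\ge0$ on positive definite matrices.

Suppose step 1 changes $Z$, and let $a=x^\top Z^{-1}x>4$. The change in $\Psi$ is at most $\frac12-\ln(1+a/4)<0$. The new value of $a$ is $a/(1+a/4)<4$, and a further positive semi-definite addition cannot increase it. So after step 1 both quadratic forms are at most 4.

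For step 3 let $\Theta=Z^{-1/2}(x_tx_t'^\top+x'_tx_t^\top)Z^{-1/2}$. We have $\operatorname{Tr}\Theta=2\hat u_t$ and $\|\Theta\|_F\le8$. The eigenvalues of $\eta c_t\Theta$ therefore lie in $[-\frac12,\frac12]$, so $Z$ stays positive definite. On this interval $\ln(1+\xi)\ge\xi-\xi^2$. The trace of $Z$ is unchanged because $x_t\perp x'_t$. Hence $\Psi$ changes by

$$
-2\eta c_t\langle Px_t,Qx'_t\rangle-\ln\det(I-\eta c_t\Theta)\le-2\eta c_t\big(\langle Px_t,Qx'_t\rangle-\hat u_t\big)+64\eta^2 .
$$

Summing over $t$ proves the claim. ∎

With $\eta=\gamma/(64S)$ and $\mathcal D\le4n$, the parameters of Section 3.2 give

$$
\sum_{t=1}^Tc_t\big(\langle Px_t,Qx'_t\rangle-\hat u_t\big)\le\gamma T/S. \tag{3}
$$

## 5 Application to OMC on ordered pairs

A *phase* is a sequence of $T$ queries. We describe the features of the rows $e_t=(a_t,b_t)$ during one phase. The columns use a separate instance of the same construction, whose quantities carry a prime.

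### 5.1 Construction of the side information

Every object has one current *copy*. A copy $v$ of the object $\bar v$ stores vectors $w_v^0,\dots,w_v^R\in\mathbb R^n$. Initially $w_v^0$ is the point mass at $\bar v$ and the others are zero.

Let $u,v$ be the current copies of $a_t,b_t$. At the end of round $t$ we *insert* $e_t$ by performing, simultaneously for $r=1,\dots,R$,

$$
w_u^r\leftarrow w_u^r+w_v^{r-1}/\Delta,\qquad w_v^r\leftarrow w_v^r+w_u^{r-1}/\Delta. \tag{4}
$$

A copy that has taken part in $\Delta$ insertions is replaced by a fresh one. A phase therefore uses at most $n+2T/\Delta=3n$ copies.

By induction on $r$ we have $\|w_v^r\|_1\le1$. So the vector $w_v=\frac1{R+1}\sum_rw_v^r$ has mass at most 1. Its entries never decrease, and its nonzero entries are at least $4^{-k_0}$, where $k_0=\lceil\log_4((R+1)\Delta^R)\rceil$. Define

$$
A_v=\{(0,0)\}\cup\{(z,k):z\in[n],\ 0\le k\le k_0,\ w_v(z)\ge4^{-k}\}.
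$$

We call $z$ a *hub*. The extra hub $0$ is shared by all copies.

Using the sets as they stand before the insertion of $e_t$, put

$$
x_t=\frac14\sum_{(z,k)\in A_u\cap A_v}2^{-k}(\mathbf e_{v,z,k}-\mathbf e_{u,z,k}),\qquad
\omega_t(z)=\sum_{k:(z,k)\in A_u\cap A_v}4^{-k}. \tag{5}
$$

Here the $\mathbf e_{v,z,k}$ form an orthonormal basis in dimension $N=3n(n+1)(k_0+1)$. We have $\omega_t(0)=1$, and for $z\in[n]$,

$$
\tfrac14\min\{w_u(z),w_v(z)\}\le\omega_t(z)\le\tfrac43\min\{w_u(z),w_v(z)\}. \tag{6}
$$

In particular $\sum_{z\in[n]}\omega_t(z)\le\frac43$ and $\|x_t\|\le1$.

A family of *charts* consists of maps $\phi_0,\phi_1,\dots,\phi_n$ from $[n]$ to the unit ball of a Euclidean space. Charts appear only in the analysis. They define the vectors

$$
X_t=\frac18\sum_{z=0}^n\omega_t(z)\big(\phi_z(b_t)-\phi_z(a_t)\big),\qquad\|X_t\|\le1. \tag{7}
$$

**Lemma 1.** *For every phase and all charts, there is a linear map $P$ with $\|P\|_F^2\le2n$ and $Px_t=X_t$ for all $t$.*

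*Proof.* Let $P\mathbf e_{v,z,k}=2^{-k-1}\phi_z(\bar v)$ if $(z,k)$ belongs to the final set $A_v$, and let it be zero otherwise. The sets $A_v$ only grow, so $Px_t=X_t$. Each copy satisfies $\sum_{(z,k)\in A_v}4^{-k}\le\frac73$. Hence $\|P\|_F^2\le3n\cdot\frac14\cdot\frac73\le2n$. ∎

### 5.2 Finding nearby hubs

Let $F$ be a set of rounds, and consider the undirected graph on $[n]$ with edges $\{a_t,b_t\}$, $t\in F$. For $t\in F$, let $V_F(t)$ be the set of objects within distance $R$ of both $a_t$ and $b_t$ in this graph. The next lemma holds for every large $F$, although the construction does not know $F$.

**Lemma 2 (Main lemma).** *If $|F|\ge T/(2SL^2)$, then some $t\in F$ satisfies $\sum_{z\in V_F(t)}\omega_t(z)\ge\rho$.*

*Proof.* Put $d=\Delta/B$. Then $d\ge q$ and $|F|\ge3nRd$.

*Step 1: ranks.* Give every copy rank 0, and go through the rounds of $F$ in order. Charge each round to the one of its two copies that has lower rank, breaking ties arbitrarily. Call the other copy the *donor*. A copy that has received $d$ charges at rank $r$ moves to rank $r+1$. Stop when some copy reaches rank $R$. This must happen, since otherwise each of the at most $3n$ copies would receive fewer than $Rd$ charges.

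For every rank $r$ reached by a copy $v$, we define a probability vector $\mu_v^r$ on $[n]$. Let $\mu_v^0=w_v^0$. If $u$ moves from rank $r$ to $r+1$ with donors $v_1,\dots,v_d$, not necessarily distinct, let

$$
\mu_u^{r+1}=\frac1d\sum_{i=1}^d\mu^r_{v_i}.
$$

This is well defined, because each donor had rank at least $r$ before its round.

Two facts follow by induction on $r$. First, $\mu_v^r$ is supported within distance $r$ of $\bar v$ in the graph of $F$. Second, once $v$ has reached rank $r$,

$$
w_v^r\ge B^{-r}\mu_v^r \quad\text{entrywise}.
$$

Indeed, by (4), the round with donor $v_i$ adds at least $B^{-r}\mu_{v_i}^r/\Delta=B^{-r-1}\mu^r_{v_i}/d$ to $w_u^{r+1}$.

*Step 2: overlaps.* Suppose that the lemma fails. Fix a move of $u$ from rank $r$ to $r+1$, and write $\mu_i=\mu^r_{v_i}$. At the start of the round $t$ with donor $v_i$,

$$
w_u\ge\frac{B^{-R}}{R+1}\cdot\frac1d\sum_{j<i}\mu_j,\qquad w_{v_i}\ge\frac{B^{-R}}{R+1}\,\mu_i .
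$$

By (6) and the definition of $\rho$,

$$
\omega_t(z)\ge\rho q\min\Big\{\frac1d\sum_{j<i}\mu_j(z),\ \mu_i(z)\Big\}\ge\frac{\rho q}d\sum_{j<i}\min\{\mu_i(z),\mu_j(z)\}.
$$

The support of $\mu_i$ lies in $V_F(t)$, since $r\le R-1$. Summing over this support gives $\sum_{j<i}\sum_z\min\{\mu_i(z),\mu_j(z)\}<d/q$. Consequently

$$
\sum_{i,j=1}^d\sum_z\min\{\mu_i(z),\mu_j(z)\}\le\frac{2d^2}q+d\le\frac{3d^2}q. \tag{8}
$$

*Step 3: entropy.* Draw $J$ uniformly from $[d]$ and then draw $\zeta\sim\mu_J$, so that $\zeta\sim\mu_u^{r+1}$. Sort the indices $j$ by decreasing $\mu_j(\zeta)$, breaking ties by index, and let $G$ be the position of $J$. By (8),

$$
\mathbb E G\le\frac1d\sum_{i,j}\sum_z\mu_i(z)\,\mathbf 1[\mu_j(z)\ge\mu_i(z)]\le\frac{3d}q .
$$

Among distributions on the positive integers with a given mean, the geometric one has the largest entropy. Thus $H(G)\le1+\ln\mathbb EG$. Since $(G,\zeta)$ determines $J$, we get $H(J\mid\zeta)\le1+\ln(3d/q)$. Therefore

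$$
H(\mu_u^{r+1})-\frac1d\sum_iH(\mu_i)=H(J)-H(J\mid\zeta)\ge\ln\frac q3-1>\frac{\ln n}R .
$$

This holds for every move. By induction, the copy $v$ of rank $R$ has $H(\mu_v^R)>\ln n$, which is impossible for a distribution on $[n]$. ∎

### 5.3 Reduction from OMC to OSDP

**Definition 1.** A target $U$ is *chartable* if there are row charts and column charts, with values in a common space, such that the following hold in every phase:

1. $U_t\langle X_t,X'_t\rangle\ge0$ on every round.
2. $U_t\langle X_t,X'_t\rangle\ge\gamma$ on all but at most $T/S$ of the rounds with $U_t\ne0$.

We also consider *random noise with parameters $(\beta,\kappa)$*, where $\kappa\in(0,1]$ and $\beta\in[0,1]$ is a known rational number. In this model $U$ is fixed in advance, and for both $\sigma\in\{-1,1\}$,

$$
\Pr[y_t=\sigma\mid\text{past},e_t,f_t]=\beta+\kappa\,\mathbf 1[U_t=\sigma].
$$

**Algorithm 1** (OMC with side information built online). Set $\eta=\gamma/(64S)$. On each round:

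1. Compute $x_t,x'_t$ by (5). Run steps 1 and 2 of Section 4 and predict $\hat y_t=\operatorname{sgn}(\hat u_t)$, with ties resolved as $+1$.
2. Receive $y_t$ and act according to the mode.
   - *Conservative mode.* If the round is a mistake, set $c_t=y_t$. Otherwise restore the previous state and go to the next round.
   - *Noisy mode.* Set $c_t=-\hat y_t(\mathbf 1[y_t=-\hat y_t]-\beta)$.
3. Run step 3 of Section 4 and insert $e_t$ and $f_t$. After $T$ such updates, reset everything and begin a new phase.

Only rounds with an update belong to a phase. The entries of $Z$ have magnitude $O(T)$ and a fixed common denominator. So each round takes time polynomial in $n$, $\log S$ and the bit length of $\beta$.

**Theorem 2.** *Let $U$ be chartable.*

*(a) In conservative mode with $S=4$, Algorithm 1 makes at most $T+4K/\gamma$ mistakes on any sequence with $K$ corrupted rounds.*

*(b) In noisy mode, under random noise with parameters $(\beta,\kappa)$, the expected number of rounds $t\le m$ with $\hat y_t=-U_t$ is at most $T+2m/(\kappa S)$.*

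*Proof.* Write $u^*_t=\langle X_t,X'_t\rangle$. By Lemma 1 and (3), every completed phase satisfies

$$
\sum_tc_t(u_t^*-\hat u_t)\le\gamma T/S. \tag{9}
$$

(a) Every round of the phase is a mistake, so $y_t\ne0$ and $y_t\hat u_t\le0$. If $K'$ of these rounds are corrupted, then Definition 1 and (9) give

$$
\gamma\big(\tfrac34T-K'\big)-K'\le\sum_ty_tu_t^*\le\tfrac14\gamma T .
$$

Hence $K'\ge\gamma T/4$. There are thus at most $4K/(\gamma T)$ completed phases, followed by fewer than $T$ mistakes.

(b) By (7), $u_t^*$ is determined by the past and the current query, and so is $\hat u_t$. The conditional mean of $c_t$ is $\kappa U_t\mathbf 1[\hat y_t=-U_t]$. Let $M$ count the rounds of a completed phase with $\hat y_t=-U_t$. On these rounds $U_t\hat u_t\le0$. Taking expectations in (9) and using Definition 1, we get

$$
\kappa\gamma\,(\mathbb EM-T/S)\le\gamma T/S .
$$

So $\mathbb EM\le2T/(\kappa S)$. Sum over the completed phases and add the fewer than $T$ remaining rounds. ∎

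### 5.4 Application to products of two rankings

Let $\psi=\operatorname{arsinh}$. This function is increasing, and $|\psi(\xi)|\le L$ for $|\xi|\le n-1$. Since $\psi'(\xi)\ge1/(1+|\xi|)$, for integers $\xi,\xi'$ and $s\ge0$ we have

$$
|\xi-\xi'|\ge2^s\ \text{ and }\ |\xi|,|\xi'|<R2^{s+1}\quad\Longrightarrow\quad|\psi(\xi)-\psi(\xi')|\ge\frac1{2R}. \tag{10}
$$

**Theorem 3.** *For any permutations $h,h'$ of $[n]$, the target*

$$
U_{(a,b),(c,d)}=\operatorname{sgn}\big(h(b)-h(a)\big)\cdot\operatorname{sgn}\big(h'(d)-h'(c)\big)
$$

*is chartable. Hence it can be predicted in polynomial time with at most $\Lambda(n+K)$ mistakes when $K$ labels are corrupted.*

*Proof.* Take $\phi_0=0$ and $\phi_z(a)=\psi(h(a)-h(z))/L$. Every nonzero term of (7) has the sign of $h(b_t)-h(a_t)$. With the same choice for the columns, condition 1 holds.

Suppose that $|X_t|<\sqrt\gamma$ on at least $T/(2S)$ rounds. Group these rounds by the integer $s\in\{0,\dots,L-1\}$ with $2^s\le|h(b_t)-h(a_t)|<2^{s+1}$. Apply Lemma 2 to the largest group $F$, and let $t$ be the round it provides. For each $z\in V_F(t)$, the value $h(z)$ differs from both $h(a_t)$ and $h(b_t)$ by less than $R2^{s+1}$. So (10) gives $|X_t|\ge\rho/(16RL)\ge\sqrt\gamma$, a contradiction.

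The same argument applies to the columns, which proves condition 2. The mistake bound follows from Theorem 2(a) and (2). ∎

When $h=h'$, the entry $U_{(a,b),(b,c)}$ says whether $b$ lies between $a$ and $c$. So Theorem 3 covers betweenness, whose consistency problem is also NP-hard [16].

## 6 Application to online quartet prediction

Let $\mathcal T$ be a tree with leaf set $[n]$ whose internal vertices have degree three. On each round the learner receives four leaves, predicts one of their three pairings, and is told a pairing. It makes a mistake if the two differ.

**Theorem 4.** *There are deterministic algorithms with the following guarantees.*

*(a) The first takes time polynomial in $n$ per round. For every sequence and every tree $\mathcal T$, it makes at most*

$$
(n+K)\exp\big(O(\sqrt{\log n\log\log n})\big)
$$

*mistakes, where $K$ is the number of labels that disagree with $\mathcal T$.*

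*(b) The second is given rational constants $\epsilon\in(0,1)$ and $\nu\in[0,2/3)$, and takes time polynomial in $n$ per round. Suppose that $\mathcal T$ is fixed and that, given the past and the query, each of the two wrong pairings is reported with probability $\nu/2$. Then over $m$ adaptively chosen queries, the expected number of predictions that disagree with $\mathcal T$ is at most $\epsilon m+n^{1+o(1)}$.*

To prove this we first express the tree as a matrix. Root $\mathcal T$ at leaf 1. For an ordered pair $e=(a,b)$ and a tree edge $g$, let

$$
\chi_e(g)=\mathbf 1[g\text{ is above }b]-\mathbf 1[g\text{ is above }a],\qquad U_{e,f}=\operatorname{sgn}\sum_g\chi_e(g)\chi_f(g).
$$

We identify $e$ with the tree path from $a$ to $b$. If $e$ and $f$ share no edge, then $U_{e,f}=0$. Otherwise $\chi_e(g)\chi_f(g)=U_{e,f}$ on every shared edge $g$. For four distinct leaves, $U_{(a,b),(c,d)}$ equals $0$, $1$ or $-1$ according as the quartet is $ab|cd$, $ac|bd$ or $ad|bc$.

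Partition the edges into downward *heavy paths*. At each internal vertex, the incoming edge continues towards a child with the most leaves below it, and the edge to the other child starts a new path. A root-to-leaf path uses edges of at most $L$ heavy paths.

The *level* of a heavy path $\pi$ is the number of heavy paths used from the root down to the first edge of $\pi$, inclusive. Let $p_\pi(a)\in\{0,\dots,n-1\}$ count the edges of $\pi$ above the leaf $a$. Each leaf has $p_\pi(a)>0$ for at most one path of each level.

For $e=(a,b)$, write $\nabla_ep_\pi=p_\pi(b)-p_\pi(a)$. The path $e$ uses exactly $|\nabla_ep_\pi|$ edges of $\pi$, and $\chi_e=\operatorname{sgn}\nabla_ep_\pi$ on these edges.

**Lemma 3.** *If $U_{e,f}\,\nabla_ep_\pi\,\nabla_fp_\pi<0$ for some $\pi$, then $e$ and $f$ share the first edge of a heavy path.*

*Proof.* Each two of the paths $e,f,\pi$ share an edge. No edge lies in all three, since the product would then be positive. By the Helly property of subtrees, the three paths have a common vertex $v$.

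Each pairwise intersection is a path that contains $v$ and at least one edge, so it contains an edge at $v$. These three edges are distinct. Two of them lie in $\pi$, so $v$ is interior to $\pi$. The third edge therefore starts a new heavy path, and it lies in both $e$ and $f$. ∎

**Proposition 1.** *The matrix $U$ of every tree is chartable.*

*Proof.* Put $\lambda=1/(12L^2)$. Rows and columns use the same charts. These have two blocks of coordinates, each indexed by the heavy paths:

$$
\phi_0(a)=\Big(\tfrac1{\sqrt{2L}}\mathbf 1[p_\pi(a)>0]\Big)_\pi\oplus\big(\lambda\mathbf 1[p_\pi(a)>0]\big)_\pi,
$$

$$
\phi_z(a)=0\oplus\lambda\Big(\psi\big(p_\pi(a)-p_\pi(z)\big)-\psi\big(-p_\pi(z)\big)\Big)_\pi\qquad(z\in[n]).
$$

Each block has at most $L$ nonzero coordinates. Thus $\|\phi_0(a)\|^2\le\frac12+\lambda^2L\le1$, and $\|\phi_z(a)\|\le2\lambda L^{3/2}\le1$ for $z\in[n]$. Since $L\ge3$, the second blocks of $X_t$ and $X'_t$ have norm at most

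$$
\frac18\Big(2\lambda\sqrt L+\frac43\cdot4\lambda L^{3/2}\Big)\le\frac1{16\sqrt L}.
$$

Rounds with $U_t=0$ require no argument. The others fall into two cases.

*Case 1: $e_t$ and $f_t$ share the first edge of a heavy path.* In the first block, each shared first edge contributes $U_t/(128L)$ to $\langle X_t,X'_t\rangle$, and the other coordinates contribute zero. Hence

$$
U_t\langle X_t,X'_t\rangle\ge\frac1{128L}-\frac1{256L}\ge\gamma .
$$

*Case 2: they share no first edge.* The first block contributes zero. Let $X_{t,\pi}$ denote coordinate $\pi$ of the second block of $X_t$. In every chart this coordinate is a nondecreasing function of $p_\pi$. So all its nonzero terms in (7) have the sign of $\nabla_{e_t}p_\pi$, and likewise for the columns. Lemma 3 now gives $U_tX_{t,\pi}X'_{t,\pi}\ge0$ for every $\pi$, which completes the proof of condition 1.

Choose a heavy path $\pi_t$ containing an edge shared by $e_t$ and $f_t$. Then

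$$
U_t\langle X_t,X'_t\rangle\ge|X_{t,\pi_t}|\,|X'_{t,\pi_t}| .
$$

Call a round of Case 2 *weak* if $|X_{t,\pi_t}|<\sqrt\gamma$. By the symmetry between rows and columns, it remains to show that fewer than $T/(2S)$ rounds are weak.

We have $\nabla_{e_t}p_{\pi_t}\ne0$. If $p_{\pi_t}$ vanishes at one end of $e_t$, then hub 0 alone gives $|X_{t,\pi_t}|\ge\lambda/8\ge\sqrt\gamma$. So on a weak round, $p_{\pi_t}$ is positive at both ends of $e_t$.

Group the weak rounds by the level of $\pi_t$ and by the integer $s$ with $2^s\le|\nabla_{e_t}p_{\pi_t}|<2^{s+1}$. There are at most $L^2$ groups. If at least $T/(2S)$ rounds are weak, then Lemma 2 applies to the largest group $F$ and provides a round $t$.

A leaf has positive $p_\pi$ for at most one path of the given level. So all edges of $F$ in the connected component of $e_t$ have the same chosen path $\pi_t$. Along each of them, $p_{\pi_t}$ changes by less than $2^{s+1}$. Therefore (10) applies to every hub in $V_F(t)$, and

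$$
|X_{t,\pi_t}|\ge\frac18\cdot\rho\cdot\frac\lambda{2R}=\sqrt\gamma .
$$

This contradicts the weakness of round $t$. ∎

*Proof of Theorem 4.* Run three instances of Algorithm 1. Given four leaves, assign one of their pairings to each instance as its query $(e_t,f_t)$, using any fixed rule. The sign predicted by an instance selects one of the other two pairings. Predict a pairing that is selected twice, if there is one, and predict arbitrarily otherwise. Then translate the revealed pairing into a label in $\{-1,0,1\}$ for each instance.

At most one pairing is selected twice. So if a given pairing is not predicted, one of the two instances that could select it failed to do so.

For (a), use the conservative mode and apply this observation to the revealed pairing. Every mistake is then a mistake of some instance, and each instance sees at most $K$ corrupted labels. Proposition 1 and Theorem 2(a) bound the total by $3T+12K/\gamma$. Now use (2) with $S=4$.

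For (b), use the noisy mode and apply the observation to the true pairing. Each instance sees random noise with $\beta=\nu/2$ and $\kappa=1-3\nu/2$. With $S=\lceil6/(\kappa\epsilon)\rceil$, Theorem 2(b) gives the bound $3T+\epsilon m$. By (2), $T=n^{1+o(1)}$. ∎

**Corollary 1.** *Take any distribution on labelled sets of four leaves, and let $\mathrm{OPT}$ be the least error of a tree under it. From $m$ independent examples, one can compute in polynomial time a predictor with expected error at most $\Lambda(\mathrm{OPT}+n/m)$.*

*Proof.* Run the first algorithm of Theorem 4 on the examples, and return its state before a uniformly random round. The expected error is the expected number of mistakes divided by $m$. For an optimal tree, $\mathbb EK=m\cdot\mathrm{OPT}$. ∎

## 7 Conclusion

We have shown that the side information for a log-determinant regularizer can be built from the query sequence, and that this can be polynomially better than any fixed choice in the bound (1). It yields polynomial-time improper learners with $n^{1+o(1)}$ mistakes for noiseless quartets and betweenness in adversarial order. The exponent 1 is optimal. We do not know whether the factor $\exp(O(\sqrt{\log n\log\log n}))$ can be made polylogarithmic.

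## Appendix. Lower bounds

Both bounds use caterpillars. Leaves 1 and 2 are the ends of a path, and the other leaves are attached along it in some order. For $e=(1,2)$ and distinct $c,d\ge3$, the entry $U_{e,(c,d)}$ is $1$ if $c$ precedes $d$, and $-1$ otherwise. The first bound is the usual sorting argument.

**Proposition 2.** *Every learner makes $\Omega(n\log n)$ expected mistakes on some noiseless sequence of quartets.*

*Proof.* Insert the leaves $3,\dots,n$ into the order one at a time by binary search, answering each comparison with a fair coin. The answers are consistent with a caterpillar. There are at least $\sum_{k=1}^{n-2}\lfloor\log_2k\rfloor$ queries, and each is mispredicted with probability at least $1/2$. ∎

**Proposition 3.** *Fix vectors $x_e,x'_f$ of norm at most 1 for all ordered pairs, and let $\gamma_0>0$. Suppose that every tree has a comparator of quasi-dimension at most $\mathcal D$ such that $U_{e,f}\langle Px_e,Qx'_f\rangle\ge\gamma_0$ whenever $e,f$ have four distinct ends and $U_{e,f}\ne0$. Then $\mathcal D/\gamma_0^2=\Omega(n^{3/2})$.*

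*Proof.* Put $v_{cd}=(x'_{(c,d)}-x'_{(d,c)})/2$ and $k=\lfloor\sqrt{n-2}\rfloor$. Let $E$ be the set of arcs $(i,j)$ on $[n-2]$ with $0<j-i\le k$, so that $|E|=\Theta(n^{3/2})$. For an ordering $\sigma$ of the leaves $3,\dots,n$, let

$$
Y_\sigma=\sum_{(i,j)\in E}v_{\sigma(i)\sigma(j)} .
$$

With $e=(1,2)$, the comparator of the corresponding caterpillar satisfies

$$
\gamma_0|E|\le\langle Px_e,QY_\sigma\rangle\le\sqrt{\mathcal D}\,\|Y_\sigma\| .
$$

Now take $\sigma$ uniformly at random and expand $\mathbb E\|Y_\sigma\|^2$. Two disjoint arcs contribute zero, because $v_{cd}=-v_{dc}$. Let $\alpha=\mathbb E\langle v_{cd},v_{cd'}\rangle\in[-1,1]$ for random distinct $c,d,d'\ge3$. Two arcs with one common vertex contribute $\alpha$ if both enter it or both leave it, and $-\alpha$ otherwise.

Let $\delta_i$ be the out-degree of $i$ minus its in-degree. Then $|\delta_i|\le k$, and $\delta_i\ne0$ for at most $2k$ vertices. Hence

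$$
\mathbb E\|Y_\sigma\|^2\le|E|+\alpha\Big(\sum_i\delta_i^2-2|E|\Big)\le3|E|+2k^3=O(n^{3/2}).
$$

Some $\sigma$ attains this bound, and it gives $\mathcal D/\gamma_0^2\ge|E|^2/\|Y_\sigma\|^2=\Omega(n^{3/2})$. ∎
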